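\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\DeclareMathOperator{\rmsd}{RMSD}

\title{Multiscale Graph-based Protein Representations with\\ Near-Optimal Distortion in $O(N\log N)$ Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two-stage graph neural networks (GNNs) process a protein first within its secondary structure motifs and then across them. Wang et al.\ proved that such a network, on a graph with fewer than $3N$ edges for $N$ residues, distinguishes generic structures if its layers are injective. That guarantee excludes non-generic inputs and does not say how far apart the outputs are. We construct a two-stage GNN that also reads the residue numbering, and whose output distance lies between $1$ and $\sqrt2+\eps$ times the root-mean-square deviation (RMSD) for \emph{every} pair of conformations. It outputs $O(N)$ numbers and uses $O(N\log N)$ operations. The constant $\sqrt2$ and the order of the output size are optimal; earlier embeddings with this distortion take at least quadratic time. The network can be run with one layer per stage. It can also be run with no computation in the final readout, in $O(\log N)$ layers, on a graph of degree at most four with fewer than $(1+\eps)N$ edges. In the latter setting we prove that logarithmic depth is necessary, and that a fixed planar graph of motifs requires polynomial depth at the same width. The main tool is an almost isometric embedding of $\ell_2^n$ into $\ell_1^{O(n)}(\ell_2^{O(1)})$ that can be applied in $O(n\log n)$ time.
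\end{abstract}

\section{Introduction}

Graph-based models of proteins must carry geometric information over long distances while keeping the graph small. Wang et al.~\cite{source} address this with a hierarchy. They cut the chain into secondary structure motifs, place a sparse convex-hull (SCHull) graph~\cite{schull} on each motif, and join the motifs by one more such graph, whose edges record relative frames. There are fewer than $3N$ edges in all. Their main result \cite[Theorem~4.2]{source} states that a two-stage GNN with injective layers on this hierarchy separates structures that are not related by a rigid motion. It is proved under the standing assumption that the coordinates are algebraically independent over $\mathbb{Q}$.

This result leaves three issues open. First, the assumption fails for every structure with rational coordinates, and it cannot simply be deleted (Remark~\ref{rem:generic}). Second, the injective layers are postulated, so the sparsity of the graph does not bound the cost of the network. Third, separation is qualitative. A large conformational change may barely move the output, while a small one may change the hull, the frames, or the segmentation discontinuously. We therefore ask: \emph{can a sparse hierarchical GNN preserve the RMSD between all conformations, up to a factor independent of the protein's length, at near-linear cost?}

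\subsection{Our Contributions}

We answer this question affirmatively. Throughout, constants may depend on a fixed $\eps\in(0,1)$.
\begin{itemize}
\item We construct a two-stage GNN that embeds all conformations of $N$ residues into $\R^{O(N)}$ with distortion $\sqrt2+\eps$ in $O(N\log N)$ operations. This is also the order of the cost of building a SCHull graph. Neither genericity nor injectivity is assumed. The geometric output does not depend on the local frames or on the segmentation. See Theorem~\ref{thm:main}.
\item We introduce a hierarchical graph of degree at most four with fewer than $(1+\eps)N$ edges, on which the whole computation is done by $O(\log N)$ rounds of message passing. The width is proportional to the largest motif length. See Section~\ref{sec:graph} and Theorem~\ref{thm:main}(b).
\item We show that the distortion and the orders of the output size, width, and depth cannot be improved, and that fixed planar graphs cannot attain them. See Theorem~\ref{thm:lower}.
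\end{itemize}

We keep the message-passing equations and the relative frames of~\cite{source}, but change two attributes. Residues carry their position in the chain, and edges within a motif carry displacement vectors in the motif's frame. With these attributes, separation alone is elementary. The content of our theorem is the two-sided bound at the stated cost.

\subsection{Related Works}

\noindent{\bf Expressiveness of Geometric GNNs.}
For unordered clouds, sparse message passing separates generic inputs under connectivity or rigidity conditions~\cite{sparse,schull}. Separation of all inputs is known for models that use all pairs of points~\cite{dellerose,complete}. Sverdlov, Rosen, and Dym~\cite{toward} construct dense bi-Lipschitz models for unordered clouds. In that setting, already the quotient by permutations has Euclidean distortion tending to infinity with $N$ \cite[Proposition~30]{orbit}. This is why we use the order that a protein chain provides.

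\smallskip
\noindent{\bf Stable Invariants of Ordered Clouds.}
The backbone invariant of Anosova et al.~\cite{bri} is complete and takes linear time, but the constant in its inverse bound grows with the chain length. The square root of the Gram matrix has distortion $\sqrt2$~\cite{balan,derksen} and quadratic size. Derksen \cite[Theorem~7]{derksen} reduces its size to $O(N)$ with no explicit bound on the distortion. Differences of Gram roots have rank at most six, so a Gaussian projection also gives size $O(N)$, with distortion $\sqrt2+\eps$~\cite{candes}; this does not reduce the running time. The closest result to our geometric step is due to Anderson~\cite{anderson}, who lifts an embedding of a few points to any number of points by integrating over all Haar-random compressions. The lift takes values in an $L^2$ space. We use his joint-support argument, and replace the integral by $O(N)$ compressions that can be evaluated together quickly. Table~\ref{tab:compare} summarizes the comparison.

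\begin{table}[t]
\centering\small
\begin{tabular}{lllll}
\toprule
Representation & Inputs & Distortion bound & Output size & Operations\\
\midrule
Two-stage GNN~\cite{source} & generic & none & not bounded & not bounded\\
Backbone invariant~\cite{bri} & backbones & grows with $N$ & $O(N)$ & $O(N)$\\
Gram root~\cite{balan,derksen} & all & $\sqrt2$ & $\Theta(N^2)$ & $\Theta(N^2)$\\
Gram root, Gaussian projection & all & $\sqrt2+\eps$ & $O(N)$ & $\Omega(N^2)$\\
Theorem~\ref{thm:main} & all & $\sqrt2+\eps$ & $O(N)$ & $O(N\log N)$\\
\bottomrule
\end{tabular}
\caption{Guarantees for representations of $N$ residues.}\label{tab:compare}
\end{table}

\smallskip
\noindent{\bf Fast Euclidean Sections.}
The linear maps we need are almost Euclidean sections of $\ell_1(\ell_2)$, also known as metric uncertainty relations~\cite{fhs}. Dense random matrices provide them~\cite{flm}. The Fourier-based constructions in~\cite{lv,dms} are fast, but they either lose logarithmic factors or treat finite sets of subexponential size. Our construction combines ideas from three sources: an uncertainty principle followed by a redistribution of coordinates~\cite{indyk}, small random sections placed on an expander~\cite{glw}, and flattening along two successive partitions~\cite{is}. The combination gives linear dimension, arbitrarily small constant error, and $O(n\log n)$ time at once.

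\subsection{Organization}

Section~\ref{sec:background} fixes the notation and recalls the tools. Section~\ref{sec:graph} describes the hierarchical graphs. Section~\ref{sec:model} presents the network and the main theorem, and Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendices.

\section{Background}\label{sec:background}

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\one$ for the all-ones vector. Logarithms are to base two.

\smallskip
\noindent{\bf Proteins and RMSD.}
A \emph{protein} of length $N\ge3$ consists of a conformation $X\in\R^{N\times3}$ with rows $x_0,\dots,x_{N-1}$, residue features $f_k$ of a fixed dimension, and a segmentation of $\{0,\dots,N-1\}$ into consecutive intervals $S_1,\dots,S_I$, called \emph{motifs}. The segmentation may come from DSSP~\cite{dssp} or from any other rule. No condition is placed on $X$. As in~\cite{source}, rigid motions include reflections, and
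\[
\rmsd(X,X')=\min_{g\in \mathrm E(3)}\Big(\frac1N\sum_k|x_k-gx'_k|^2\Big)^{1/2}.
\]
For matrices $Y,Y'$ with three columns, put $d(Y,Y')=\min_{Q\in \mathrm O(3)}|Y-Y'Q|$. If $X$ and $X'$ are centered, then $\rmsd(X,X')=d(X,X')/\sqrt N$. The \emph{distortion} of a map is the ratio of its best upper and lower Lipschitz constants. We apply the following result only to matrices of constant size.

\begin{theorem}[{\cite[Theorem~3]{derksen}}]\label{thm:gram}
Let $\psi(Y)=(YY^\top)^{1/2}$. For all $Y,Y'\in\R^{B\times3}$,
\[
d(Y,Y')\le|\psi(Y)-\psi(Y')|\le\sqrt2\,d(Y,Y').
\]
\end{theorem}

\noindent{\bf Message Passing GNNs.}
On a graph with neighborhoods $\mathcal N_i$ and edge attributes $e_{ij}$, a GNN of depth $T$ computes
\begin{equation}\label{eq:mp}
s_i^{(t+1)}=\mathrm{UPD}^{(t)}\Big(s_i^{(t)},\mathrm{AGG}^{(t)}\lms(s_i^{(t)},s_j^{(t)},e_{ij}):j\in\mathcal N_i\rms\Big),
\qquad s=\mathrm{readout}\lms s_i^{(T)}\rms .
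\end{equation}
Its \emph{width} is the largest number of reals in a node state. Our layers are explicitly specified maps, continuous in the real attributes once the integer labels are fixed. An \emph{operation} is an arithmetic operation, a memory access, a manipulation of an integer label, or the square root of a positive semidefinite matrix of constant size.

\smallskip
\noindent{\bf Local Frames.}
A \emph{frame} of $S_i$ is a rigid motion $g_i(y)=z_i+R_iy$, where $z_i$ is the centroid of $S_i$ and $R_i\in\mathrm O(3)$ is arbitrary. The relative frame $g_i^{-1}g_j$ converts coordinates in frame $j$ into coordinates in frame $i$. Using it to transport vector messages is a known device~\cite{du,lippmann}.

\smallskip
\noindent{\bf Normal Circuits.}
This is the linear case of a normal hypercube algorithm~\cite{leighton}. Consider $n=2^r\ge2$ \emph{cells}, addressed by $0,\dots,n-1$ in binary, each with $W$ registers. Bit $0$ is the least significant. A \emph{step at bit $h$} applies a linear map to the $2W$ registers of each pair of cells whose addresses differ exactly in bit $h$. The map may depend on the pair. A \emph{normal circuit} of width $W$ is a sequence of steps that starts and ends at bit $0$, and in which the bits of consecutive steps differ by at most one. Its \emph{length} is the number of steps. Each step costs $O(nW^2)$ operations. Work inside individual cells counts as a step at bit $0$. A \emph{sweep} acts at bits $0,1,\dots,r-1$ and then returns to bit $0$ by idle steps.

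\section{Hierarchical Graph Representations for Proteins}\label{sec:graph}

\subsection{Hierarchical Graphs and Their Attributes}

A \emph{hierarchical graph} consists of a connected intra-structural graph $\G_i$ on each motif $S_i$ and a connected inter-structural graph $\G$ on $\{1,\dots,I\}$. The attributes are
\[
(k,i,I,f_k)\ \text{ at residue }k\in S_i,\qquad
R_i^\top(x_l-x_k)\ \text{ on edge }(k,l)\text{ of }\G_i,\qquad
g_i^{-1}g_j\ \text{ on edge }(i,j)\text{ of }\G .
\]
The edge sets may depend on the coordinates. In particular, those of~\cite{source} are allowed.

\begin{remark}\label{rem:generic}
Some change to the construction of~\cite{source} is needed to cover all inputs. The rhombicuboctahedron and the elongated square gyrobicupola with unit edges are not congruent. Each has $24$ vertices, all at the same distance from the centroid, and this distance is the same for both. In both, every vertex meets two triangle--square edges and two square--square edges, with the same dihedral angles. Regard each as a single motif with constant features. The SCHull attributes are radii, edge lengths, and dihedral angles, so all $48$ vertices have equal states at every depth. Note also that a motif with at most three residues is fixed by a reflection and so has no equivariant frame. This is one reason to allow arbitrary frames.
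\end{remark}

\subsection{Construction of the Sparse Hierarchy}

We define a hierarchical graph $\Hh_\eps$ that depends only on the segmentation.

\smallskip
\noindent{\bf Intra-Structural Graph $\G_i$.} This is the path through $S_i$ in chain order.

\smallskip
\noindent{\bf Inter-Structural Graph $\G$.} Let $P$ be the largest power of two not exceeding $\max(1,\eps I)$. Divide the motifs, in chain order, into nonempty \emph{runs} numbered $0,\dots,P-1$, each with at most $\lceil I/P\rceil\le3/\eps$ motifs. Join consecutive motifs within each run. Call the first motif of run $a$ \emph{hub $a$}, and write $a$ with $\log P$ bits. If $P\ge2$, join two hubs when their addresses differ exactly in bit $0$, or when one address is the cyclic shift of the other by one place. Loops and repeated edges are discarded. The hubs thus form a shuffle-exchange graph~\cite{stone}.

\begin{proposition}\label{prop:sparse}
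$\Hh_\eps$ is a hierarchical graph of maximum degree at most four, and it has fewer than $(1+\eps)N$ edges in total.
\end{proposition}

By connectivity, every hierarchical graph has at least $N-1$ edges.

\section{A Stable Two-Stage GNN for Multiscale Protein Modeling}\label{sec:model}

Following~\cite{source}, a \emph{two-stage GNN} runs \eqref{eq:mp} for $T_1$ rounds on each $\G_i$. It uses the readouts as initial states on $\G$, and then runs \eqref{eq:mp} there for $T_2$ rounds. Our network forms $O(N)$ small clouds from linear combinations of the residues and reports the shape of each. The combinations are chosen so that, for any two conformations, most of the small clouds reflect their RMSD.

\smallskip
\noindent{\bf Flat Isometries.}
Write a linear map $A:\R^n\to(\R^B)^m$ as $Ax=(A_0x,\dots,A_{m-1}x)$, and call the vectors $A_jx\in\R^B$ \emph{packets}. We call $A$ a \emph{$\delta$-flat isometry} if, for every $x\in\R^n$,
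\begin{equation}\label{eq:flat}
|Ax|=|x|\qquad\text{and}\qquad\sum_j\Big(|A_jx|-\frac{|x|}{\sqrt m}\Big)^2\le\delta^2|x|^2 .
\end{equation}
Expanding the square gives $(1-\delta^2/2)|x|\le m^{-1/2}\sum_j|A_jx|\le|x|$, which is the embedding mentioned in the abstract. A normal circuit on $n$ cells \emph{computes} $A$ if, started with coordinate $u$ of $x$ in cell $u$ and zeros in the other registers, it ends with the packets stored in order, $m/n$ in each cell.

\begin{proposition}\label{prop:flat}
For each $\delta\in(0,1)$ there are constants $B$ and $C$ with the following property. For every power of two $n\ge2$ there is a $\delta$-flat isometry $A:\R^n\to(\R^B)^m$ with $m\le Cn$, computed by a normal circuit of width at most $C$ and length at most $C\log n$.
\end{proposition}

The construction, given in Appendix~\ref{app:flat}, is random and succeeds with probability at least $0.99$. It is carried out once, and a successful draw serves all inputs.

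\begin{lemma}\label{lem:lift}
If $A$ is a $\delta$-flat isometry on $\R^n$, then for all $Y,Y'\in\R^{n\times3}$,
\[
(1-72\delta)\,d(Y,Y')^2\le\sum_jd(A_jY,A_jY')^2\le d(Y,Y')^2 .
\]
\end{lemma}

Let $n$ be the least power of two with $n\ge N$. Let $\widetilde X\in\R^{n\times3}$ be $X$, centered and then padded with zero rows. Take $A$ from Proposition~\ref{prop:flat} with $\delta=\eps/144$, and define
\begin{equation}\label{eq:Phi}
\Phi(X)=\frac{1}{\sqrt{N(1-\eps/2)}}\Big(\psi(A_0\widetilde X),\dots,\psi(A_{m-1}\widetilde X)\Big).
\end{equation}

\noindent{\bf Message Passing within Secondary Structure Units.}
The first stage adds up displacement vectors. It returns the coordinates $g_i^{-1}x_k$ of the residues of $S_i$, together with their attributes.

\smallskip
\noindent{\bf Message Passing across Secondary Structure Units.}
On $\Hh_\eps$, the second stage executes the circuit for $A$. Each node keeps its vectors in its own frame and converts incoming vectors by $g_i^{-1}g_j$. The last update applies $\psi$, which removes the dependence on the frames. Alternatively, the circuit can be placed in the final readout, and then one round on any hierarchical graph suffices.

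\smallskip
\noindent{\bf Stability of the Two-Stage GNN Framework.}
Let $\mathcal L$ be the list giving, for each residue in order, its feature and the number of its motif.

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there is a constant $C$ such that the following holds for all $N\ge3$. The map $\Phi$ has at most $CN$ coordinates, and for all $X,X'\in\R^{N\times3}$,
\begin{equation}\label{eq:main}
\rmsd(X,X')\le|\Phi(X)-\Phi(X')|\le(\sqrt2+\eps)\rmsd(X,X').
\end{equation}
In each of the following settings there is a two-stage GNN that outputs $(\Phi(X),\mathcal L)$, for every protein of length $N$ and every choice of frames, in at most $CN\log N$ operations.
\begin{enumerate}
\item[(a)] The graph is any hierarchical graph with fewer than $3N$ edges, and $T_1=T_2=1$.
\item[(b)] The graph is $\Hh_\eps$, the depths satisfy $T_1=1$ and $T_2\le C\log N$, and the final readout only concatenates parts of the node states. The width is at most $C\ell$, where $\ell\le N$ is any given upper bound on the motif lengths.
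\end{enumerate}
\end{theorem}

In particular, the conclusion of \cite[Theorem~4.2]{source} holds for our network on all inputs, even when no numbering is supplied.

\begin{corollary}\label{cor:complete}
These networks distinguish any two proteins whose attributed point clouds are not identical up to a rigid motion. If a segmented attributed cloud is given without a numbering, it can be numbered so that the output is invariant under relabelings and rigid motions and determines the segmented cloud up to these transformations.
\end{corollary}

The operation count and the upper bound in \eqref{eq:main} concern numbered inputs. We do not claim them for the numbering step in the corollary.

\begin{remark}
Since $\Phi$ depends only on $X$, inequality \eqref{eq:main} remains valid when the two conformations receive different segmentations, edges, and frames.
\end{remark}

\begin{remark}
Mirror images can be kept apart as well. The proof of Lemma~\ref{lem:lift} is unchanged when $Q$ ranges over $\mathrm{SO}(3)$. Take $R_i\in\mathrm{SO}(3)$, and replace $\psi$ by any $\mathrm{SO}(3)$-invariant map from $\R^{B\times3}$ to a Euclidean space with lower and upper Lipschitz constants $1$ and $\kappa$; such maps are constructed in~\cite{orbit}. Counting each evaluation as one operation, the theorem then holds for the RMSD under proper motions, with upper constant $(1+\eps/2)\kappa$.
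\end{remark}

\section{Optimality}\label{sec:lower}

To state bounds on width and depth, fix the features, a segmentation into $I$ motifs of equal length $\ell\ge2$, and a hierarchical graph that does not depend on the coordinates. Call a two-stage GNN \emph{distributed} if its layers are continuous, its second-stage states lie in $\R^w$, and its final readout concatenates a fixed part of each node's state. Call it \emph{complete} if, whatever frames are chosen, two conformations have equal outputs exactly when their RMSD is zero. The network in Theorem~\ref{thm:main}(b) has both properties.

\begin{theorem}\label{thm:lower}
Let $N\ge3$.
\begin{enumerate}
\item[(i)] Every map from conformations to $\R^M$ that is bi-Lipschitz for the RMSD has distortion at least $\sqrt2$, and $M\ge3N-6$.
\item[(ii)] Every complete distributed network has $w\ge(3N-6)/I$ and $2T_2\ge\operatorname{diam}\G$. If $\G$ has maximum degree at most four, then $T_2\ge\frac12\log_3(I/2)$.
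\item[(iii)] If $\G$ is planar, with any degrees, and $I\ge288$, then every complete distributed network has $T_2\,w\ge(\ell-1)\sqrt I/34$.
\end{enumerate}
\end{theorem}

Part (i) follows from known results and is included for reference. Part (ii) shows that the width in Theorem~\ref{thm:main}(b) has optimal order, and that the depth does too when $I$ is at least a fixed power of $N$. By part (iii), a fixed planar graph, such as the edge graph of a convex polytope, needs depth $\Omega(\sqrt I)$ at width $O(\ell)$.

\section{Concluding Remarks}

A two-stage network on a sparse motif hierarchy can preserve the RMSD between all conformations almost as well as any Euclidean embedding can, in $O(N\log N)$ operations. The result concerns what the architecture can represent. Our constants are large, and we make no claim about training or empirical accuracy. The lower bounds on depth assume that the graph is fixed independently of the coordinates. It remains open whether the weights can be constructed deterministically in polynomial time, and whether bounded distortion is possible in $O(N)$ operations.

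\appendix
\begin{center}\textbf{\Large Appendices}\end{center}

\section{Missing Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Cyclic shifts and changes of bit $0$ lead from any hub address to any other, and every motif is joined to a hub by a path. So $\G$ is connected. A hub has at most three neighbors among the hubs and one in its run. Every other node has degree at most two. The paths contribute $(N-I)+(I-P)$ edges. If $P=1$, the total is $N-1$. If $P\ge2$, the hubs contribute at most $P/2+P$ further edges and $P\le\eps I$, so the total is at most $N+\eps I/2<(1+\eps)N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
If $Q$ attains $d(Y,Y')$, then
\[
\sum_jd(A_jY,A_jY')^2\le\sum_j|A_j(Y-Y'Q)|^2=d(Y,Y')^2 .
\]
For the lower bound, put $K_j=A_j^\top A_j-\mathrm{Id}/m$. For a unit vector $x$, Cauchy--Schwarz and \eqref{eq:flat} give
\[
\sum_j|x^\top K_jx|=\sum_j\big||A_jx|-m^{-1/2}\big|\,\big(|A_jx|+m^{-1/2}\big)\le2\delta .
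\]
As in \cite[Lemma~2.2]{anderson}, let $V$ be the span of the columns of $Y$ and $Y'$. It has dimension at most six and contains the columns of $Y-Y'Q$ for every $Q$. Let $(v_a)$ be an orthonormal basis of $V$. For $a\ne b$ and $v_\pm=(v_a\pm v_b)/\sqrt2$ we have
\[
2v_a^\top K_jv_b=v_+^\top K_jv_+-v_-^\top K_jv_- .
\]
Hence $\sum_j|v_a^\top K_jv_b|\le2\delta$ for all $a,b$. The numbers $\theta_j=\sum_{a,b}|v_a^\top K_jv_b|$ therefore satisfy $\sum_j\theta_j\le72\delta$, and $|x^\top K_jx|\le\theta_j|x|^2$ for $x\in V$. Applying this to each column gives, for every $Q$,
\[
|A_j(Y-Y'Q)|^2\ge\max(0,1/m-\theta_j)\,|Y-Y'Q|^2\ge(1/m-\theta_j)\,d(Y,Y')^2 .
\]
Minimize over $Q$ separately for each $j$, and sum over $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The map $\Phi$ has $mB^2=O(N)$ coordinates. We have $d(\widetilde X,\widetilde X')^2=N\rmsd(X,X')^2$ and $72\delta=\eps/2$. Theorem~\ref{thm:gram} and Lemma~\ref{lem:lift} give
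\[
\rmsd(X,X')^2\le|\Phi(X)-\Phi(X')|^2\le\frac{2}{1-\eps/2}\rmsd(X,X')^2 .
\]
Since $(1-u)^{-1/2}\le1+u$ for $0\le u\le1/2$, inequality \eqref{eq:main} follows. In particular, $\Phi$ is invariant under rigid motions. It remains to construct the networks.

\smallskip
\noindent\emph{The first stage.}
In one round, each residue records the indices of its neighbors and the attributes of its edges. The readout sums these attributes along a spanning tree of $\G_i$, chosen from the indices. This gives the vectors $R_i^\top x_k$, $k\in S_i$, up to a common translation. Subtracting their mean gives $R_i^\top(x_k-z_i)=g_i^{-1}x_k$. The readout lists these vectors with the residue attributes. The total cost is $O(N)$.

\smallskip
\noindent\emph{The second stage in (a).}
In one round, node $i$ records the pairs $(j,g_i^{-1}g_j)$ for its neighbors $j$. The readout multiplies relative frames along a spanning tree of $\G$ to obtain every $g_1^{-1}g_i$, and hence every $g_1^{-1}x_k$. It evaluates \eqref{eq:Phi} on this conformation using the circuit of Proposition~\ref{prop:flat}. By invariance the result is $\Phi(X)$. The list $\mathcal L$ is read from the states. The cost is $O(N\log N)$.

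\smallskip
\noindent\emph{The second stage in (b).}
We proceed in five steps. Steps 2 and 3 are classical routing arguments~\cite{leighton}, which we give in full.

\emph{Step 1: frames.} We let each register hold a vector $\xi\in\R^4$, on which rigid motions act linearly in homogeneous coordinates. Residue $k$ is represented by $(x_k,1)$. A register with value $\xi$ located at motif $i$ is stored as $g_i^{-1}\xi$, which is the form the first stage supplies. When the register moves from $j$ to a neighbor $i$, its stored value is multiplied by the edge attribute $g_i^{-1}g_j$. Linear combinations at one node commute with $g_i^{-1}$. We may therefore describe all moves and linear combinations in global coordinates.

\emph{Step 2: simulating cells.} Let $c$ be the least power of two with $c\ge\lceil I/P\rceil\ell$. Then $c=O(\ell)$ and $n\le Pc\le4N^2$. Consider $Pc$ cells, and let \emph{group $a$} consist of cells $ac,\dots,ac+c-1$. Let $\rho$ be the cyclic shift of hub addresses that moves each bit one place toward bit $0$; for $P\le2$ it is the identity. During a step at bit $h$, put $h'=\max(h-\log c,0)$ and keep group $a$ at hub $\rho^{h'}(a)$.

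If $h<\log c$, both cells of each pair are at the same hub. Otherwise their groups differ exactly in bit $h'$, so their hubs differ exactly in bit $0$ and are adjacent. In either case the step takes one round. When $h$ changes by one, every group stays in place or moves along one shift edge, which takes one more round. Thus a normal circuit of length $\tau$, on all cells or on the first $n$ cells, is simulated in at most $2\tau$ rounds. The same holds for steps that move records within pairs according to integer labels. Each node determines its role and those of its neighbors from the labels $i,I$ and the round number, so all nodes can use the same layer functions.

\emph{Step 3: placing residue $k$ in cell $k$.} In at most $3/\eps$ rounds, each hub collects the residues of its run. There are at most $c$ of them. Hub $a$ puts them, in chain order, into the first cells of group $a$. The resulting address $u_k$ of residue $k$ is strictly increasing in $k$, so $|u_k-u_l|\ge|k-l|$.

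Now perform one sweep. At bit $h$, move each residue $k$ within its pair so that bit $h$ of its address equals bit $h$ of $k$. After $h$ bits have been processed, the address of residue $k$ has the lowest $h$ bits of $k$ and the remaining bits of $u_k$. If two residues $k\ne l$ then shared an address, we would have $|k-l|\ge2^h>|u_k-u_l|$, which is impossible. So no cell ever holds two residues, and at the end residue $k$ is in cell $k$.

\emph{Step 4: evaluating $\Phi$.} One sweep of pairwise additions, in a spare register, gives each of the first $n$ cells the sum $\sum_k(x_k,1)$. Each cell $k<N$ subtracts $1/N$ times this sum from $(x_k,1)$. The first $n$ cells now hold the rows of $\widetilde X$, with fourth coordinate zero. Run the circuit for $A$. If packet $j$ ends at motif $i$, then by Step 1 its stored value is the matrix $A_j\widetilde XR_i$, together with a zero column. The node applies $\psi$ and the scalar factor in \eqref{eq:Phi}. Since
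\[
\psi(A_j\widetilde XR_i)=\psi(A_j\widetilde X),
\]
the frames disappear. The circuit ends at bit $0$, so group $a$ is at hub $a$, and concatenation in motif order gives $\Phi(X)$. Each motif has also kept its part of $\mathcal L$, and these parts are concatenated in the same way.

\emph{Step 5: resources.} There are $O(\log N)$ rounds, and idle rounds make their number independent of $I$. A node stores $O(c+\ell)=O(\ell)$ numbers. Only cells in use need to be stored or moved. There are at most $n$ of these in any round, each of constant size, so a round costs $O(N)$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:complete}]
Equal outputs give equal lists $\mathcal L$, hence equal lengths, features, and segmentations. By \eqref{eq:main}, the conformations then differ by a rigid motion.

For an unnumbered cloud, consider all numberings in which the motifs are intervals. Choose one for which the tuple consisting of $\mathcal L$ and the matrix of pairwise distances is lexicographically least. This least tuple is unchanged by relabelings and rigid motions. It determines the numbered conformation up to a rigid motion, and so it determines the output. Conversely, the output determines the segmented cloud by the first paragraph.
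\end{proof}

The last proof uses a standard Borsuk--Ulam theorem for products of spheres (cf.~\cite{fh}).

\begin{lemma}\label{lem:bu}
If $H:\mathbb S^{D-1}\times\mathbb S^{D-1}\to\R^K$ is continuous and $2K<D$, then there is a point $(y,y')$ such that the four values $H(\pm y,\pm y')$ are equal.
\end{lemma}

\begin{proof}
For each of the three nontrivial characters $\chi$ of $\{\pm1\}^2$, put
\[
H_\chi(y,y')=\sum_{s,s'\in\{\pm1\}}\chi(s,s')H(sy,s'y').
\]
Together these maps define a section of the sum of $K$ copies of $\gamma_1\oplus\gamma_2\oplus(\gamma_1\otimes\gamma_2)$ over $\mathbb{RP}^{D-1}\times\mathbb{RP}^{D-1}$, where $\gamma_1,\gamma_2$ are the tautological line bundles. The top Stiefel--Whitney class of this bundle is
\[
\alpha^K\beta^K(\alpha+\beta)^K\in\mathbb F_2[\alpha,\beta]/(\alpha^D,\beta^D).
\]
It is nonzero, because it contains the monomial $\alpha^{2K}\beta^K$. So the section has a zero. At a zero, the function $(s,s')\mapsto H(sy,s'y')$ has no nontrivial Fourier coefficient and is therefore constant.
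\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(i) Consider centered conformations on the first coordinate axis, given by vectors $y\in\R^N$ orthogonal to $\one$. Their RMSD is $\min_\pm|y\pm y'|/\sqrt N$. Since $N\ge3$, they contain a scaled copy of $\R^2/\{\pm1\}$. Every embedding of that space into Hilbert space has distortion at least $\sqrt2$ \cite[Corollary~36]{cim}.

Next consider conformations with $x_0=0$, with $x_1$ on the positive first axis, and with $x_2$ in the open upper half of the first coordinate plane. They are pairwise non-congruent and form an open subset of $\R^{3N-6}$. A continuous injection of this set into $\R^M$ requires $M\ge3N-6$, by invariance of domain.

\smallskip
(ii) Take $R_i=\mathrm{Id}$ for all $i$. The output is then continuous in $X$ and has at most $wI$ coordinates, so the preceding argument gives $wI\ge3N-6$.

For the depth, we use conformations on the first axis in which every motif has centroid $0$. All frames and relative frames are then the identity, and the initial state of a motif depends only on its own residues. Given disjoint sets $J,J'$ of $a$ motifs each, put $D=a(\ell-1)$. Parametrize the positions in $J$ and in $J'$ linearly by $y,y'\in\R^D$, put all other residues at $0$, and call the result $X(y,y')$. We use two facts.
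\begin{itemize}
\item $X(-y,-y')$ is congruent to $X(y,y')$, so each node has the same output on both.
\item If $y,y'\ne0$, then $X(y,-y')$ is not congruent to $X(y,y')$. Indeed, the distance between a nonzero residue position in $J$ and one in $J'$ changes.
\end{itemize}
Suppose motifs $i$ and $j$ are at distance greater than $2T_2$. Take $J=\{i\}$, $J'=\{j\}$, and $y,y'\ne0$. A node farther than $T_2$ from $j$ has the same output on $X(y,-y')$ as on $X(y,y')$. Every other node is farther than $T_2$ from $i$. Its output on $X(y,-y')$ equals that on $X(-y,-y')$, and hence that on $X(y,y')$. This contradicts completeness, so $2T_2\ge\operatorname{diam}\G$. A graph of maximum degree at most four has at most $2\cdot3^{\operatorname{diam}\G}-1$ vertices, which gives the last claim.

\smallskip
(iii) By the planar separator theorem~\cite{lt}, the motifs can be partitioned into sets $V_0,V_1,V_2$ with no edge between $V_1$ and $V_2$, with $|V_0|\le\sqrt{8I}$, and with $|V_1|,|V_2|\le2I/3$. For $I\ge288$ we have $\sqrt{8I}\le I/6$, so $a=\min(|V_1|,|V_2|)\ge I/6$. Choose $J\subseteq V_1$ and $J'\subseteq V_2$ of size $a$.

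For unit vectors $y,y'$, let $H(y,y')\in\R^K$ list the states of the nodes of $V_0$ in rounds $1,\dots,T_2$ on input $X(y,y')$. Here $K=T_2w|V_0|$, and $H$ is continuous. The initial states of $V_0$ do not depend on $y,y'$. By induction on the round, the states in $V_1$ are determined by $y$ and $H(y,y')$, and those in $V_2$ by $y'$ and $H(y,y')$.

Suppose $2K<D$, and take $(y,y')$ from Lemma~\ref{lem:bu}. On $X(y,-y')$, the nodes of $V_0\cup V_1$ have the same outputs as on $X(y,y')$. The nodes of $V_2$ have the same outputs as on $X(-y,-y')$, and hence as on $X(y,y')$. This contradicts completeness. Therefore $2T_2w\sqrt{8I}\ge D\ge(\ell-1)I/6$, and the claim follows because $12\sqrt8<34$.
\end{proof}

\section{Construction of Flat Isometries}\label{app:flat}

This appendix proves Proposition~\ref{prop:flat}. We start from dense flat isometries, which are slow. We then reduce the problem in dimension $n$ to two problems in dimension $O(\log^5n)$, and apply this reduction twice.

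Fix $\eta\in(0,1)$. All constants below may depend on $\eta$, and $n\ge2$ is a power of two. For a list of vectors $z=(z_j)$, write $\pi(z)=(|z_j|)_j$. The map $\pi$ is $1$-Lipschitz, and a linear isometry $A$ is $\delta$-flat exactly when $|\pi(Ax)-m^{-1/2}\one|\le\delta$ for all unit vectors $x$.

\subsection{Dense Flat Isometries}

The first lemma is the usual concentration proof of Dvoretzky's theorem~\cite{flm} in our setting.

\begin{lemma}\label{lem:dense}
There is a power of two $B=B(\eta)$ such that, for every $n$, a random construction gives an $\eta$-flat isometry $\R^n\to(\R^B)^n$ with probability at least $0.999$. It is computed by a normal circuit of width $B+2$ and length $O(n\log n)$.
\end{lemma}

\begin{proof}
Put $\gamma=\eta/8$. Choose $B\ge2/\gamma^2$ so large that $(3/\gamma)e^{-B\gamma^2/2}\le0.001$. Let $\Gamma\in\R^{nB\times n}$ have independent centered Gaussian entries of variance $1/(nB)$. For a unit vector $x$, put $\varphi(x)=|\pi(\Gamma x)-n^{-1/2}\one|$. With $\chi_B^2$ a chi-squared variable,
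\[
\mathbb E\varphi(x)^2=\mathbb E\Big(\sqrt{\chi_B^2/B}-1\Big)^2\le\mathbb E\big(\chi_B^2/B-1\big)^2=2/B\le\gamma^2 .
\]
Since $\varphi(x)$ is a $1$-Lipschitz function of $\Gamma x$, Gaussian concentration gives $\Pr(\varphi(x)>2\gamma)\le e^{-nB\gamma^2/2}$. The unit sphere has a $\gamma$-net of size at most $(3/\gamma)^n$. So with probability at least $0.999$, we have $\varphi\le2\gamma$ on the net.

Assume this event. Since $\big||\Gamma x|-1\big|\le\varphi(x)$, we get $\|\Gamma\|\le(1+2\gamma)/(1-\gamma)\le2$. Hence $\varphi\le4\gamma$ on the whole sphere, and the singular values of $\Gamma$ lie in $[1-4\gamma,1+4\gamma]$. The isometry $A=\Gamma(\Gamma^\top\Gamma)^{-1/2}$ satisfies $\|A-\Gamma\|\le4\gamma$, so it is $8\gamma$-flat.

For the circuit, give each cell an input register, a scratch register, and $B$ accumulators. For each address $\sigma$ in turn, copy the inputs to the scratch registers, and make a sweep that swaps the scratch registers of each pair at the bits where $\sigma$ is $1$. Cell $u$ then holds coordinate $u\oplus\sigma$ of $x$, where $\oplus$ is bitwise addition. It multiplies this number by column $u\oplus\sigma$ of $A_u$ and adds the result to its accumulators. After all $n$ values of $\sigma$, they contain $A_ux$.
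\end{proof}

\subsection{Removing Large Coordinates}

Let $\mathsf H$ be the symmetric orthogonal Walsh--Hadamard matrix of order $n$, and let $\mathsf D$ be diagonal with independent uniform signs. We use the following estimate of Rudelson and Vershynin: for an absolute constant $C_0\ge1$ and $0<k\le n$,
\begin{equation}\label{eq:rv}
\mathbb E\max_{|S|\le k}\big\|(\mathsf H\mathsf D\mathsf H)_{S,S}\big\|\le C_0\sqrt{k/n}\,\log^2n .
\end{equation}
The subscript denotes a principal submatrix. This is \cite[Lemma~3.5]{rv} applied to the $n$ rows of $\sqrt n\,\mathsf H$, whose entries are $\pm1$ and whose outer products sum to $n\,\mathrm{Id}$. For $k<1$ the left side is zero, and otherwise one applies that lemma with sparsity $\max(2,\lfloor k\rfloor)$.

Fix a power of two $\nu\ge2/\eta^2$, and put $\Lambda=(1000\,C_0\nu^2)^2\log^4n$. For independent copies $\mathsf D_0,\dots,\mathsf D_{\nu-1}$ of $\mathsf D$, define the isometry
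\[
U:\R^n\to\R^{\nu n},\qquad Ux=\nu^{-1/2}(\mathsf H\mathsf D_0x,\dots,\mathsf H\mathsf D_{\nu-1}x).
\]

\begin{lemma}\label{lem:spread}
With probability at least $0.999$, every unit vector $x$ admits a decomposition $Ux=y+y^*$ with
\[
|y|\le1,\qquad|y^*|\le\eta,\qquad\|y\|_\infty^2\le\Lambda/n .
\]
\end{lemma}

\begin{proof}
Put $k=n/\Lambda$. For $s\ne s'$, the product $\mathsf D_s\mathsf D_{s'}$ has the law of $\mathsf D$. By \eqref{eq:rv} and Markov's inequality, with probability at least $0.999$,
\[
\sum_{s\ne s'}\max_{|S|\le k}\big\|(\mathsf H\mathsf D_s\mathsf D_{s'}\mathsf H)_{S,S}\big\|\le1 .
\]
Assume this event. Index the coordinates of $Ux$ by pairs $(s,u)$. Let $y^*$ keep those whose square exceeds $\Lambda/n$, and let $y$ keep the others. There are at most $k$ coordinates of the first kind. Let $S$ be the set of their second indices, and let $U_S$ consist of the rows $(s,u)$ of $U$ with $u\in S$. The diagonal blocks of $U_SU_S^\top$ are $\mathrm{Id}/\nu$, and the other blocks are $(\mathsf H\mathsf D_s\mathsf D_{s'}\mathsf H)_{S,S}/\nu$. Hence
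\[
|y^*|^2\le|U_Sx|^2\le\|U_SU_S^\top\|\le2/\nu\le\eta^2 .\qedhere
\]
\end{proof}

\subsection{Reduction to Polylogarithmic Dimension}

Keep $B$ from Lemma~\ref{lem:dense}. For a nondecreasing function $\tau$, a \emph{$(\delta,\tau)$-family} assigns to each $n$ a $\delta$-flat isometry $A^{(n)}:\R^n\to(\R^B)^{m(n)}$, where $m(n)/n\in\{1,2,4,\dots\}$, and a normal circuit computing it. The circuit must have length at most $\tau(n)$ and width bounded independently of $n$. In particular, $m(n)/n$ is bounded.

\begin{lemma}\label{lem:boost}
From a $(\delta,\tau)$-family one obtains a $(2\delta+3\eta,\tau')$-family with
\[
\tau'(n)=C\log n+2\tau(C\log^5n),
\]
where $C$ depends only on $\eta$ and the width of the given family.
\end{lemma}

\begin{proof}
Put $\lambda=\eta^2/\sqrt{\nu\Lambda}$, and let $b$ be the least power of two with $b\ge2\lambda^{-2}\ln(2000\,\nu n)$. Then $2\le b=O(\log^5n)$. If $n\le b$, keep $A^{(n)}$. Otherwise put
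\[
L=A^{(b)},\qquad m_1=m(b),\qquad L'=A^{(m_1B)},\qquad m_2=m(m_1B),\qquad p=\nu n/b .
\]

\noindent\emph{The map.}
Take $U$ satisfying Lemma~\ref{lem:spread}. Divide a vector $y\in\R^{\nu n}$ into $p$ consecutive blocks $y_v\in\R^b$. Index the blocks by the group
\[
\Omega=\mathbb F_2^{\log\nu}\times\mathbb F_2^{\log(n/b)},
\]
so that block $(s,a)$ consists of the coordinates $(s,u)$ with $ab\le u<ab+b$.

Choose $\sigma_0,\dots,\sigma_{m_1-1}\in\Omega$ independently and uniformly, as in~\cite{ar}. Consider the operator $(\mathcal Mq)(v)=m_1^{-1}\sum_jq(v+\sigma_j)$ on $\R^\Omega$. The characters $\chi$ of $\Omega$ form an orthogonal eigenbasis, with eigenvalues $m_1^{-1}\sum_j\chi(\sigma_j)$. For nontrivial $\chi$, this is an average of $m_1\ge b$ independent uniform signs. By Hoeffding's inequality, all these nontrivial eigenvalues have absolute value at most $\lambda$, except with probability $2pe^{-m_1\lambda^2/2}\le0.001$. Fix such shifts. Then, with $\bar q$ the mean of $q$,
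\begin{equation}\label{eq:mix}
|\mathcal Mq-\bar q\,\one|\le\lambda|q|\qquad\text{for all }q\in\R^\Omega .
\end{equation}
Define
\[
\zeta_v(y)=\big(L_j\,y_{v+\sigma_j}\big)_{0\le j<m_1}\in\R^{m_1B},\qquad
Ax=\big(L'\zeta_v(Ux)\big)_{v\in\Omega}\in(\R^B)^{pm_2}.
\]
The map $\zeta=(\zeta_v)_v$ applies $L$ to each block and then permutes the packets. So $\zeta$ and $A$ are isometries. The ratio $pm_2/n=\nu m_2/b$ is a bounded power of two and is at least one.

\smallskip
\noindent\emph{Flatness.}
Let $r(y)=(|\zeta_v(y)|)_{v\in\Omega}$, which is a $1$-Lipschitz function of $y$. Let $|x|=1$, write $Ux=y+y^*$ as in Lemma~\ref{lem:spread}, and put $q(v)=|y_v|^2$. Square roots of vectors are taken coordinatewise. We make four comparisons. First,
\begin{equation}\label{eq:c1}
|r(Ux)-r(y)|\le|y^*|\le\eta .
\end{equation}
Second, the triangle inequality in $\R^{m_1}$ gives
\[
\Big(|\zeta_v(y)|-\sqrt{(\mathcal Mq)(v)}\Big)^2\le\sum_j\Big(|L_jy_{v+\sigma_j}|-\frac{|y_{v+\sigma_j}|}{\sqrt{m_1}}\Big)^2 .
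\]
Sum over $v$. For each $j$ the map $v\mapsto v+\sigma_j$ is a bijection, so the flatness of $L$ yields
\begin{equation}\label{eq:c2}
\big|r(y)-\sqrt{\mathcal Mq}\big|\le\delta|y|\le\delta .
\end{equation}
Third, $q(v)\le b\Lambda/n$ and $\sum_vq(v)\le1$, so $|q|^2\le b\Lambda/n$. Using $(\sqrt\alpha-\sqrt\beta)^2\le|\alpha-\beta|$, Cauchy--Schwarz, and \eqref{eq:mix}, we get
\begin{equation}\label{eq:c3}
\big|\sqrt{\mathcal Mq}-\sqrt{\bar q}\,\one\big|^2\le\sqrt p\,|\mathcal Mq-\bar q\,\one|\le\lambda\sqrt{pb\Lambda/n}=\lambda\sqrt{\nu\Lambda}=\eta^2 .
\end{equation}
Fourth, $\bar q=|y|^2/p$, so
\begin{equation}\label{eq:c4}
\big|\sqrt{\bar q}\,\one-p^{-1/2}\one\big|=1-|y|\le\eta .
\end{equation}
Together, \eqref{eq:c1}--\eqref{eq:c4} give $|r(Ux)-p^{-1/2}\one|\le\delta+3\eta$.

Finally, apply the flatness of $L'$ to each $\zeta_v(Ux)$ and sum the squares. This shows that $\pi(Ax)$ is within $\delta$ of the vector whose $(v,j)$ entry is $|\zeta_v(Ux)|/\sqrt{m_2}$. The distance from that vector to $(pm_2)^{-1/2}\one$ equals $|r(Ux)-p^{-1/2}\one|$. Thus $A$ is $(2\delta+3\eta)$-flat.

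\smallskip
\noindent\emph{The circuit.}
We concatenate four normal circuits, using fresh scratch registers for each.
\begin{enumerate}
\item Each cell makes $\nu$ copies of its input and multiplies them by $\nu^{-1/2}$ and by the appropriate signs. A sweep applying $(\alpha,\beta)\mapsto(\alpha+\beta,\alpha-\beta)/\sqrt2$ at every bit, to each copy, produces $Ux$. Block $(s,a)$ now occupies the cells $ab,\dots,ab+b-1$.
\item Run the circuit for $L$ on all blocks at once. It uses only the lowest $\log b$ bits, and each cell takes part in $\nu$ copies of it. Packet $j$ of block $(s,a)$ ends in cell $ab+\lfloor jb/m_1\rfloor$.
\item Move packet $j$ of each block $v$ to position $j$ of block $v+\sigma_j$. The change in $s$ takes place inside a cell. The change in $a$ takes one sweep: at bit $h\ge\log b$, paired cells swap their packets with index $j$ exactly when bit $h-\log b$ of the second component of $\sigma_j$ is $1$. Now $\zeta_v(Ux)$ occupies the $b$ cells of block $v$, with $c=m_1B/b$ consecutive coordinates in each cell.
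\item Run the circuit for $L'$ on all blocks at once, letting each cell simulate $c$ consecutive cells of that circuit. Here $c$ is a bounded power of two. A step at bit $h$ becomes a step at bit $\max(h-\log c,0)$, so the circuit remains normal and its length is unchanged.
\end{enumerate}
Every cell ends with the same number of packets. Renumbering the packets in the order of their cells does not affect flatness. The width is bounded, and the length is at most $O(\log n)+\tau(b)+\tau(m_1B)$. Since $m_1B=O(b)=O(\log^5n)$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:flat}]
Take $\eta=\delta/13$. Lemma~\ref{lem:dense} gives an $(\eta,\tau_0)$-family with $\tau_0(n)=O(n\log n)$. One application of Lemma~\ref{lem:boost} gives a $(5\eta,\tau_1)$-family with $\tau_1(n)=O(\log^6n)$. A second gives a $(13\eta,\tau_2)$-family with
\[
\tau_2(n)=O(\log n)+O\big(\log^6(C\log^5n)\big)=O(\log n).
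\]
Its width and the ratio $m(n)/n$ are bounded, as required.

For a given $n$, the construction draws at most four Gaussian matrices, three families of signs, and three families of shifts. Each draw fails with probability at most $0.001$, so all succeed with probability at least $0.99$.
\end{proof}

\end{document}
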